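# Fisher's discriminant without labels and without separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection to Fisher's subspace reduces dimension with no loss of cluster distinctness, but it requires the cluster labels. We show that for Gaussian mixtures the labels can be dispensed with in polynomial time, up to any fixed error. The data come from $k$ equally weighted normal distributions in $\mathbb R^d$ with arbitrary means and covariance matrices. No separation, genericity or rank condition is placed on the components. For every $\varepsilon>0$, an algorithm using $(dk)^{C(\varepsilon)}$ observations and operations locates every cluster center to within $\varepsilon\sqrt k$ in the Mahalanobis norm of the data. This gives a $(k-1)$-dimensional projection that lowers the average Fisher eigenvalue by at most $\varepsilon$, an estimate of that average, and linear discriminant functions whose quadratic risk is within $\varepsilon$ of the supervised optimum. For the centers and for the average eigenvalue, no polynomial statistical query algorithm allows $\varepsilon\to0$ as $k\to\infty$.

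*Keywords:* dimension reduction, Gaussian mixtures, Fisher's subspace, sum of squares.

## 1. Introduction

### 1.1. State-of-the-art

For a mixture of spherical Gaussians, principal component analysis finds the span of the centers [1]. Brubaker and Vempala [2] reached arbitrary covariance matrices by making the data isotropic and then weighting it. Their algorithm is polynomial in the dimension $d$ and the number of clusters $k$. For equal weights, however, it needs all $k-1$ Fisher eigenvalues to lie within about $k^{-6}$ of one.

Nowakowska, Koronacki and Lipovetsky [3] set a broader goal. For equal weights and arbitrary covariances, they seek a label-free reduction to dimension $k-1$ that preserves the average Fisher eigenvalue, whatever its value. They estimate how much their weighting changes this coefficient, and they study the projection itself by simulation. Invariant coordinate selection [4], [5] has a similar aim. It is known to find Fisher's subspace for clusters of a common shape, provided that certain eigenvalues do not coincide.

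Other guarantees polynomial in both $d$ and $k$ also restrict the mixture. Examples are spherical components with independent means [6] and randomly perturbed parameters [7]. If all component covariances are at most $\sigma^2I$, the methods of [8], [9] locate the centers to within about $\sigma k^\gamma$ for any fixed $\gamma>0$. In isotropic position $\sigma$ may be of order $\sqrt k$, and then this error exceeds the norm of every center.

For unrestricted mixtures, the exponent of $d$ in the known algorithms grows with $k$ [10], [11], [12]. Smaller exponents are known for separated mixtures that are centered or share a covariance [13]. Statistical query lower bounds [14] show that accurate learning requires a growing exponent, even for equal weights [15]. We prove that the goal of [3] escapes this obstacle.

Several of our tools are borrowed. We use a semidefinite moment relaxation [16], together with the principle of [8], [9] that a sum-of-squares proof of identifiability yields an estimator. The random contraction in Lemma 4.1 follows Ma, Shi and Steurer [17], and Lemma 3.1 adapts Teicher's tail argument [18]. The limit in Proposition 3.3 is modeled on sampling limits of partitions [19] and graphs [20]. Other dimension-independent certificates for symmetric inequalities appear in [21], [22]. The new step is a proof of identifiability for the centers whose degree depends on neither $d$ nor $k$.

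### 1.2. Model and notation

We observe independent copies of
$$X\sim\sum_{l=1}^k\pi_l\,\mathcal N(\mu_l,\Sigma_l),\qquad \pi_l\ge w,$$
where $w>0$ is known. Components may coincide. The mixture is *balanced* if $\pi_l=w=1/k$ for all $l$, which is the model of [3]. Let $\mu$ and $T$ be the mean and the covariance matrix of $X$. We assume that $T$ is invertible and put
$$B=\sum_l\pi_l(\mu_l-\mu)(\mu_l-\mu)^T,\qquad \|x\|_*=\|T^{-1/2}x\|.$$
The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. Inequalities between symmetric matrices refer to the semidefinite order. Running time counts arithmetic operations, with spectral decompositions computed exactly.

Whenever Fisher's subspace is discussed, we assume $d\ge k-1\ge1$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $T^{-1}B$. *Fisher's subspace* $S^*$ is spanned by the vectors $T^{-1}(\mu_l-\mu)$. The *structure distinctness coefficient* of [3], and its value after projection to a subspace $S$ with basis matrix $U$, are
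$$\bar\lambda=\frac{\operatorname{tr}(T^{-1}B)}{k-1},\qquad 
\bar\lambda(S)=\frac{\operatorname{tr}\big((U^TTU)^{-1}U^TBU\big)}{k-1}.$$
Thus $0\le\bar\lambda(S)\le\bar\lambda(S^*)=\bar\lambda\le1$. The similarity $\operatorname{sss}(S,S')$ of two $(k-1)$-dimensional subspaces is the mean squared cosine of their principal angles. We compute it in isotropic position, that is, in coordinates where $\mu=0$ and $T=I$.

Finally, $H_r(\alpha,s)$ denotes the $r$-th moment of $\mathcal N(\alpha,s)$. It is a combination of the monomials $\alpha^{r-2i}s^i$ with positive coefficients.

### 1.3. Concept

For a balanced mixture,
$$\|\mu_l-\mu\|_*\le\sqrt k,\qquad \frac1k\sum_l\|\mu_l-\mu\|_*^2=(k-1)\bar\lambda .\tag{1}$$
So $\sqrt k$ is the scale of the centers whenever the distinctness is not negligible. The main result, Theorem 4.3, finds all centers to within $\varepsilon\sqrt k$.

Make the data isotropic and divide it by $\sqrt k$. In every direction, the second moments of the clusters then add up to one. Only boundedly many clusters can therefore be large in a given direction, however large $k$ is. This suggests that boundedly many moments determine the centers approximately.

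The small clusters cannot simply be discarded. Lowering the cutoff reduces their effect, but it leaves more large clusters, whose moments must then be known more accurately. Moreover, fitting moments is a nonconvex problem, and we can solve only a relaxation of it.

One limit argument handles both difficulties. If relaxations of growing degree kept failing, then sampling their components would produce an actual countable signed mixture with vanishing higher moments and uncancelled centers. We show that no such mixture exists. Principal components of randomly weighted scatter matrices then turn the relaxed solution into centers.

### 1.4. Content

Section 2 describes the scaling of the data and the relaxation. Section 3 proves identifiability at bounded degree. Section 4 recovers the centers. Section 5 draws the consequences for Fisher's discriminant and shows the limits of the attainable accuracy. Section 6 concludes.

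## 2. Data transformation

### 2.1. Isotropic transformation

Let $\hat\mu$ and $\hat T$ be the mean and covariance of a first sample.

**Remark 2.1.** For $0<\theta\le1/4$, a sample of size $O(d^2/(w\theta)^2)$ gives, with probability at least $0.99$,
$$\|\hat\mu-\mu\|_*\le\theta,\qquad \big\|(T^{-1/2}\hat TT^{-1/2})^{\pm1}-I\big\|\le\theta .$$

*Proof.* Every Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|^{2r}\le C_r(\mathbb E\|\xi\|^2)^r$. Within each component, the mean of $\|X-\mu\|_*^2$ is at most $d/w$. Hence $\mathbb E\|X-\mu\|_*^4=O(d^2/w^2)$, and Chebyshev's inequality applies. ∎

We condition on this event and transform fresh observations to
$$Z=\frac{\sqrt w}{4}\,\hat T^{-1/2}(X-\hat\mu).$$
A Euclidean distance $\eta$ in the new coordinates corresponds to a $\|\cdot\|_*$-distance of at most $5\eta/\sqrt w$. Let $b_l$ and $V_l$ be the component means and covariances of $Z$, and put $\omega_l=\pi_l/w\ge1$. Then
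$$\sum_l\omega_l\,(b_lb_l^T+V_l)=w^{-1}\,\mathbb E\,ZZ^T\le I/8.\tag{2}$$
We write $\bar M_r=w^{-1}\mathbb E\,Z^{\otimes r}$.

### 2.2. Moment fitting

For $j=1,\dots,N$ we introduce indeterminates: a mass $\sigma_j$, a vector $a_j$ of length $d$ and a symmetric $d\times d$ matrix $Q_j$. The entries of the tensor
$$M_r=\sum_j\sigma_j\,\mathbb E_{\xi\sim\mathcal N(a_j,Q_j)}\,\xi^{\otimes r}$$
are polynomials in them, of degree at most $r+1$. For $0<c\le1$, let $R$ be the block diagonal matrix with blocks
$$1,\qquad 1\pm\sigma_j,\qquad Q_j\quad(j\le N),\qquad cI-\sum_j(a_ja_j^T+Q_j).\tag{3}$$
The last block does not involve the masses. This prevents one component from being replaced by many light ones.

A *certificate of level $D$* is a finite sum of polynomials $u^TR^{\otimes i}u$, where $0\le i\le D$ and $u$ is a vector of polynomials of degree at most $D$. We write $f\preceq g$ if $g-f$ is a certificate, and $|f|\preceq g$ if $-g\preceq f\preceq g$. **In every such inequality below, the level is bounded independently of $d$, of $N$ and of the component indices involved.**

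**Remark 2.2.**

(a) Sums and products of certificates are certificates. If $|f|\preceq g$ and $|f'|\preceq g'$, then $|ff'|\preceq gg'$.

(b) For vectors of polynomials $u,v$, we have $\langle u,v\rangle^2\preceq\|u\|^2\|v\|^2$, $\ 0\preceq u^TQ_ju$, and $\sum_j(\langle u,a_j\rangle^2+u^TQ_ju)\preceq\|u\|^2$.

(c) $|\langle a_i,a_j\rangle|\preceq1$ for all $i,j$.

*Proof.* Sums do not raise the level. Products add the levels, by taking tensor products. The rest of (a) follows from
$$2(gg'\mp ff')=(g-f)(g'\pm f')+(g+f)(g'\mp f').$$
Part (b) follows from Lagrange's identity and (3). For $x=\|a_i\|^2$, part (b) with $u=a_i$ gives $x^2\preceq x$. Hence $1-x=(1-x)^2+(x-x^2)\succeq0$. Finally,
$$2\pm2\langle a_i,a_j\rangle=\|a_i\pm a_j\|^2+(1-\|a_i\|^2)+(1-\|a_j\|^2).\qquad∎$$

A *pseudo-expectation of level $D$* is a linear functional $L$ on polynomials of degree at most $4D$ that satisfies $L1=1$ and is nonnegative on certificates of level $D$. Evaluation at a point where $R\ge0$ is an example.

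**Lemma 2.3.** *Fix $D\ge5$ and let $K=\lceil2/w\rceil$. With a number of observations and operations polynomial in $d/w$, one can compute a pseudo-expectation $L$ of level $D$, for $N=K$ and $c=1/4$, such that with probability at least $0.99$*
$$\sum_{r=4}^{D-1}L\|M_r-\bar M_r\|^2\le 1/D.\tag{4}$$

*Proof.* We first show that the true mixture is feasible. Split component $l$ into $\lceil\omega_l\rceil\le2\omega_l$ copies of mass $\omega_l/\lceil\omega_l\rceil\le1$, and add zero components until there are $K$. We call this the *true point*. By (2) it satisfies $R\ge0$, and its moment tensors are $\bar M_r$.

By (2), the mean of $\|Z\|^2$ within each component is at most $d$. As in Remark 2.1, polynomially many observations give empirical tensors $\hat M_r$ with $\sum_{r=4}^{D-1}\|\hat M_r-\bar M_r\|^2\le1/(8D)$, with probability at least $0.99$.

Minimize $\sum_rL\|M_r-\hat M_r\|^2$ over pseudo-expectations whose values on monomials lie in $[-1,1]$. The positivity conditions read $L(zz^T\otimes R^{\otimes i})\ge0$, where $z$ lists the monomials of degree at most $D$. This is a bounded semidefinite program of size $(dK)^{O(D)}$. Integration over a cube of side $1/(100dK)$ centered at $\sigma_j=0$, $a_j=0$, $Q_j=I/(8K)$ is strictly feasible, with an inverse polynomial margin. The ellipsoid method [23] therefore finds, in polynomial time, a feasible $L$ within $1/(8D)$ of the optimum.

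Comparison with the true point bounds the objective at $L$ by $1/(4D)$. The inequality $\|u+v\|^2\preceq2\|u\|^2+2\|v\|^2$ now gives (4). ∎

## 3. Identifiability of the centers

### 3.1. Countable mixtures

We begin with two exact statements. In both, the index set is finite or countable and $|\sigma_n|\le1$.

**Lemma 3.1.** *Let $s_n\ge0$ and $\sum_n(\alpha_n^2+s_n)\le1$. Suppose that $\sum_n\sigma_nH_r(\alpha_n,s_n)=0$ for all $r\ge4$. Then for every $(\alpha,s)\ne(0,0)$, the masses $\sigma_n$ with $(\alpha_n,s_n)=(\alpha,s)$ sum to zero.*

*Proof.* We compare growth rates of the generating functions $g_n(y)=\exp(\alpha_ny+s_ny^2/2)$. We have
$$g_n^{(4)}(y)=\sum_{r\ge4}H_r(\alpha_n,s_n)\frac{y^{r-4}}{(r-4)!}=H_4(\alpha_n+s_ny,s_n)\,g_n(y),$$
where $H_4(\alpha,s)=\alpha^4+6\alpha^2s+3s^2$. For $y\ge0$,
$$H_4(|\alpha_n|+s_ny,s_n)\le10(1+y)^4(\alpha_n^2+s_n)^2 .$$
The double series over $n$ and $r$ thus converges absolutely, and $\sum_n\sigma_ng_n^{(4)}(y)=0$.

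Merge equal pairs $(\alpha_n,s_n)$. Drop the pairs of total mass zero, and drop $(0,0)$, which contributes nothing. Suppose that some pair remains. After changing the sign of all $\alpha_n$ if necessary, some remaining pair has $s>0$ or $\alpha>0$.

The pairs can accumulate only at the origin. Hence there is a remaining pair $(\alpha^*,s^*)$ with largest $s$ and, subject to that, largest $\alpha$. For the same reason there are $\gamma>0$ and $y_0$ such that all other remaining pairs satisfy
$$\alpha y+sy^2/2\le\alpha^*y+s^*y^2/2-\gamma y\qquad(y\ge y_0).$$
If $\sigma^*\ne0$ is the total mass of $(\alpha^*,s^*)$, it follows that
$$|\sigma^*|\,H_4(\alpha^*+s^*y,s^*)\le10(1+y)^4e^{-\gamma y}.$$
The left side is bounded away from zero as $y\to\infty$, a contradiction. ∎

The next lemma shows that it suffices to project on the centers themselves.

**Lemma 3.2.** *Let $x_n$ lie in the unit ball of a Hilbert space, and let $s_{mn}\ge0$. Suppose that for every $m$,*
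$$\sum_n\big(\langle x_m,x_n\rangle^2+s_{mn}\big)\le1,\tag{5}$$
$$\sum_n\sigma_nH_r\big(\langle x_m,x_n\rangle,s_{mn}\big)=0\qquad(r\ge4).\tag{6}$$
*Then $\sum_{n:\,x_n=x}\sigma_n=0$ for every $x\ne0$.*

*Proof.* These sums have finitely many terms by (5). Call $x\ne0$ *unmatched* if its sum is not zero.

Let $x=x_m$ be unmatched. By (5), only finitely many $n$ satisfy $\langle x,x_n\rangle=\|x\|^2$, and by Lemma 3.1 their masses sum to zero. So there is another unmatched point $x'\neq x$ with $\langle x,x'\rangle=\|x\|^2$. It satisfies
$$\|x'\|^2-\|x\|^2=\|x'-x\|^2>0.$$
Iterating gives distinct unmatched points $y_0,y_1,\dots$ whose norms increase to some $\rho\in(0,1]$. The same identity shows that $\|y_{i+1}-y_i\|\to0$. Hence, for each fixed $J$,
$$\sum_{j=1}^J\langle y_i,y_{i+j}\rangle^2\longrightarrow J\rho^4\qquad(i\to\infty).$$
For $J>\rho^{-4}$ this contradicts (5). ∎

### 3.2. Passage to bounded level

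We can now prove the central estimate. Its level $D$ is the same for all dimensions and all numbers of components.

**Proposition 3.3.** *Let $t\ge4$ and $q\ge0$ be integers, and let $\delta>0$. There is $D_0=D_0(t,q,\delta)$ with the following property. For all $D\ge D_0$, all $d$ and all $N$, every pseudo-expectation $L$ of level $D$ with $c=1$ and $\sum_{r=4}^{D-1}L\|M_r\|^2\le1/D$ satisfies*
$$|LF|\le\delta,\qquad\text{where }F=\sum_{j=1}^N\sigma_j\langle a_1,a_j\rangle^t\|a_j\|^{2q}.$$

*Proof.* Suppose that there are counterexamples $L_D$ for arbitrarily large $D$, with $d$ and $N$ depending on $D$. We construct from them a random family that contradicts Lemma 3.2.

*Step 1: sampling the components.* Add an index $*$ with $\sigma_*=0$, $a_*=0$ and $Q_*=0$. For $i\in\{1,\dots,N,*\}$ put
$$p_{ij}=\langle a_i,a_j\rangle^2+a_i^TQ_ja_i\quad(j\le N),\qquad p_{i*}=1-\sum_{j\le N}p_{ij}.$$
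By Remark 2.2 all these polynomials are certificates. For each $i$ they sum to one, so we may use them as formal transition probabilities.

Assign to each integer $n\ge1$ a parent $n'\in\{0,\dots,n-1\}$, in such a way that every $m\ge0$ has infinitely many children. Put $j_0=1$. For a family of polynomials $\Phi$ indexed by $(j_1,\dots,j_n)$, define
$$\mathcal E\Phi=\sum_{j_1,\dots,j_n\in\{1,\dots,N,*\}}\Phi(j_1,\dots,j_n)\prod_{i=1}^np_{j_{i'}j_i}.$$
This polynomial does not change if $n$ is increased. If $\Phi\succeq0$ for all tuples, then $\mathcal E\Phi\succeq0$.

*Step 2: the limit.* Consider the countably many *observables*
$$F,\qquad \sigma_{j_n},\qquad \langle a_{j_m},a_{j_n}\rangle,\qquad a_{j_m}^TQ_{j_n}a_{j_m},\qquad e_n=\mathbf 1\{j_n\notin\{j_0,\dots,j_{n-1}\}\}.$$
Each observable $z$ satisfies $|z|\preceq1$ by Remark 2.2. For a fixed monomial $\Phi$ in the observables, $L_D\mathcal E\Phi$ is therefore defined and lies in $[-1,1]$ once $D$ is large. Along a subsequence these numbers converge for every monomial.

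The limit is a normalized linear functional on polynomials in symbols standing for the observables. It is nonnegative on all products of factors $1\pm z$. By the multivariate Hausdorff moment theorem [24], such a functional in finitely many symbols is integration against a unique probability measure on the cube $[-1,1]^n$ of the corresponding dimension. Kolmogorov's extension theorem then turns all the observables into random variables. We denote them by $F,\sigma_n,G_{mn},s_{mn},e_n$. By assumption,
$$|\mathbb EF|\ge\delta.\tag{7}$$

Suppose that a fixed polynomial $f$ in the observables satisfies $f\succeq0$ for all tuples. Then $\mathbb E[fg^2]\ge0$ for every polynomial $g$. By the Stone–Weierstrass theorem, $f\ge0$ almost surely.

We apply this to countably many $f$. Almost surely $e_n\in\{0,1\}$, $s_{mn}\ge0$, and every rational quadratic form of $(G_{mn})$ is nonnegative. Thus $G_{mn}=\langle x_m,x_n\rangle$ for some vectors in the unit ball of a Hilbert space. Moreover, a sum of $p_{j_mj}$ over distinct indices $j\le N$ is $\preceq1$. Hence (5) holds almost surely for the family indexed by $\{n:e_n=1\}$.

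*Step 3: the unsampled components vanish.* Fix $m$. Let $h_{ij}$ be one of
$$H_r\big(\langle a_i,a_j\rangle,a_i^TQ_ja_i\big)\quad(r\ge4),\qquad \langle a_i,a_j\rangle^t\|a_j\|^{2q}.$$
Every monomial of $H_r(\alpha,s)$ is divisible by $\alpha^4$, $\alpha^2s$ or $s^2$. So in both cases $|h_{ij}|\preceq Cp_{ij}^2$ for $j\le N$, where $C$ depends only on the choice of $h$. For $n\ge m$, compare the full sum with its sampled part:
$$\Theta=\sum_{j\le N}\sigma_jh_{j_mj},\qquad \Theta_n=\sum_{i=0}^ne_i\,\sigma_{j_i}h_{j_mj_i}.$$
Their difference is the sum over the indices $j\le N$ absent from $j_0,\dots,j_n$. Therefore
$$|\Theta-\Theta_n|\preceq C\sum_{j\le N}p_{j_mj}^2\prod_{i\le n:\ i'=m}\mathbf 1\{j_i\ne j\}\preceq C .$$

Let $\beta$ be the number of children of $m$ up to $n$. Multiply the two bounds and apply $\mathcal E$, summing over $j_n,j_{n-1},\dots,j_{m+1}$ in this order. Each child of $m$ gives a factor $1-p_{j_mj}$, and each other index gives a factor one. Hence
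$$\mathcal E(\Theta-\Theta_n)^2\preceq C^2\,\mathcal E\sum_{j\le N}p_{j_mj}^2(1-p_{j_mj})^\beta\preceq\frac{C^2}{\beta+1}.\tag{8}$$
The last step uses $(\beta+1)p(1-p)^\beta\preceq1$, which follows by expanding $(p+(1-p))^{\beta+1}$.

*Step 4: the contradiction.* The sum $\Theta_n$ is a polynomial in the observables, so it defines a random variable. By (5), these random variables converge almost surely as $n\to\infty$, and the series is absolutely convergent.

For the first choice of $h$ we have $\Theta=\langle M_r,a_{j_m}^{\otimes r}\rangle$, so $\Theta^2\preceq\|M_r\|^2$. By (8),
$$L_D\,\mathcal E\Theta_n^2\le\frac2D+\frac{2C^2}{\beta+1}$$
for all large $D$. Let $D\to\infty$ and then $n\to\infty$. Fatou's lemma gives $\lim_n\Theta_n=0$ almost surely. This is (6), for every $m$ and $r$.

For the second choice of $h$ and $m=0$ we have $\Theta=F$. The same two limits in (8) give
$$F=\sum_{n:\,e_n=1}\sigma_n\langle x_0,x_n\rangle^t\|x_n\|^{2q}\quad\text{almost surely.}$$
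Group the terms with equal $x_n$. By Lemma 3.2, $F=0$ almost surely, contrary to (7). ∎

### 3.3. Effect of moment fitting

From now on $L$ is the functional of Lemma 2.3, and we assume that (4) holds.

**Corollary 3.4.** *Let $t\ge4$, $q\ge0$ and $\delta>0$. If $D$ is large in terms of $t,q,\delta$, then for all $\|v\|\le1$,*
$$\Big|L\sum_j\sigma_j\langle v,a_j\rangle^t\|a_j\|^{2q}-\sum_l\omega_l\langle v,b_l\rangle^t\|b_l\|^{2q}\Big|\le\delta .$$

*Proof.* We apply Proposition 3.3 to the difference between the fitted and the true mixture. Take $N=2K+1$ and $c=1$. For the first triple $(\sigma_j,a_j,Q_j)$ substitute $(0,v/2,0)$. For the next $K$ triples substitute the indeterminates of Lemma 2.3. For the last $K$ substitute the true point with its masses negated.

After the substitution, each block in (3) is a constant positive semidefinite matrix, possibly added to a block of the matrix $R$ of Lemma 2.3. For the last block this holds because the true point and $v/2$ each contribute at most $I/4$. Since $R$ contains the block $1$, the new constraint matrix has the form $\sum_iA_i^TRA_i$ with constant $A_i$. Substitution therefore maps certificates of level $D$ to certificates of level $D$.

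Substitution followed by $L$ is thus a pseudo-expectation. By (4) it meets the hypothesis of Proposition 3.3, which we apply with $2^{-t}\delta$ in place of $\delta$. ∎

## 4. Recovery of the centers

Fix $0<\eta<1/5$. We call a center $b_l$ *large* if $\|b_l\|\ge\eta$.

### 4.1. Weighted principal components

**Lemma 4.1.** *Let $0<\rho<1$, and let $D$ be large in terms of $\eta$ and $\rho$. In time polynomial in $d/w$ one can compute from $L$ a list of points in the unit ball that, with probability at least $0.99$, comes within $\rho$ of every large center.*

*Proof.* The idea is that a random weight occasionally favors a given center. For a tensor $g$ of order four, consider the weighted scatter matrix
$$W(g)=L\sum_j\sigma_j\langle g,a_j^{\otimes4}\rangle\,a_ja_j^T .$$
Put $\delta=\eta^4\rho^2/20$. Draw $g$ with independent standard normal entries. Let $E$ be spanned by eigenvectors of $W(g)$ for its $\lceil1/\delta\rceil$ largest eigenvalues, with $E=\mathbb R^d$ if $d$ is smaller than this number. Add to the list a $\rho/2$-net of the unit ball of $E$. The size of the net depends only on $\eta$ and $\rho$.

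Fix a large center $b_l$ and put $u=b_l/\|b_l\|$. Write $g=\gamma u^{\otimes4}+g'$, where $\gamma$ is standard normal and independent of $g'\perp u^{\otimes4}$. Let
$$A=\sum_i\omega_i\langle u,b_i\rangle^4\,b_ib_i^T.$$
Then $A\ge\eta^4b_lb_l^T$, and $\operatorname{tr}A\le1$ by (2). Corollary 3.4 with $t=6$ and $q=0$, followed by polarization, gives $\|W(u^{\otimes4})-A\|\le\delta$ for large $D$.

Next we bound $W(g')$. Let $x$ be a unit vector and $\Xi$ a unit tensor of order five, viewed as a family of $d^4$ vectors $\Xi_\alpha\in\mathbb R^d$. Remark 2.2 gives $\langle\Xi,a_j^{\otimes5}\rangle^2\preceq\sum_\alpha\langle\Xi_\alpha,a_j\rangle^2$, and hence
$$\sum_j\sigma_j\langle x,a_j\rangle\langle\Xi,a_j^{\otimes5}\rangle\preceq\frac12\sum_j\Big(\langle x,a_j\rangle^2+\sum_\alpha\langle\Xi_\alpha,a_j\rangle^2\Big)\preceq1 .$$
For any orthonormal family of tensors $\xi_i$, it follows that
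$$\sum_i\|W(\xi_i)x\|^2\le\Big\|L\sum_j\sigma_j\langle x,a_j\rangle a_j^{\otimes5}\Big\|^2\le1 .$$
That is, $\sum_iW(\xi_i)^2\le I$. The matrix Gaussian series inequality [25] states that, under this condition, a combination of the symmetric matrices $W(\xi_i)$ with independent standard normal coefficients has norm at least $y$ with probability at most $2de^{-y^2/2}$. So $\|W(g')\|\le y:=\sqrt{2\log(4d)}$ with probability at least $1/2$.

Independently, $\gamma\ge y/\delta$ with probability $\Omega((4d)^{-2/\delta^2})$. When both events occur,
$$\|W(g)/\gamma-A\|\le2\delta.$$
All eigenvalues of $A$ after the first $\lceil1/\delta\rceil$ are at most $\delta$. By Weyl's inequality, every unit vector $x\perp E$ has $x^TW(g)x/\gamma\le3\delta$. Consequently
$$\eta^4\langle x,b_l\rangle^2\le x^TAx\le5\delta .$$
Thus $b_l$ lies within $\rho/2$ of $E$, and within $\rho$ of the net. There are at most $1/w$ centers, so $O((4d)^{2/\delta^2}\log(100/w))$ independent repetitions suffice. ∎

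### 4.2. Selection of the centers

The list also contains false candidates. To remove them, we measure the true mass near a given point.

**Lemma 4.2.** *Let $\varphi$ be continuous on $[0,\infty)$ and zero beyond $\eta/4$. Let $D$ be large in terms of $\varphi$ and $\eta$. For every $v$ with $\eta/2\le\|v\|\le1$, the sum $\sum_l\omega_l\varphi(\|b_l-v\|)$ can be computed from $L$ in polynomial time, with error at most $\eta$.*

*Proof.* Consider the compact set of triples $(\|v\|^2,\langle v,b\rangle,\|b\|^2)$, with $v$ as above and $\|b\|\le1$. The value $\varphi(\|b-v\|)$ is a continuous function of the triple, and it vanishes when $\langle v,b\rangle<\eta^2/8$. It is therefore $\langle v,b\rangle^4$ times a continuous function.

Approximate the latter function within $\eta/2$ by a polynomial. By (2), this changes the sum over $l$ by at most $\eta/2$. What remains is a fixed finite combination, with bounded coefficients, of sums covered by Corollary 3.4. ∎

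We are ready for the main result.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there are a constant $C=C(\varepsilon)$ and a randomized algorithm with the following property. Given $w$ and unlabeled observations from any Gaussian mixture with weights at least $w$, it uses at most $C(d/w)^C$ observations and operations. It returns points $\nu_0,\dots,\nu_m$ and numbers $\hat\pi_1,\dots,\hat\pi_m$. With probability at least $0.9$, there is a partition $I_0,\dots,I_m$ of the components, in which only $I_0$ may be empty, such that*
$$\|\mu_l-\nu_g\|_*\le\frac{\varepsilon}{\sqrt w}\quad(l\in I_g,\ g\ge0),\qquad \Big|\hat\pi_g-\sum_{l\in I_g}\pi_l\Big|\le\varepsilon w\quad(g\ge1).$$
*For a balanced mixture it also returns $k$ points which, on the same event and after renumbering, satisfy*
$$\max_{l\le k}\|\hat\mu_l-\mu_l\|_*\le\varepsilon\sqrt k.\tag{9}$$

*Proof.* We look for balls that contain centers and are surrounded by an empty shell. Put
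$$\eta=\varepsilon/5,\qquad J=\lceil2/\eta^2\rceil+1,\qquad \rho_i=10^{-i}\eta/4\quad(1\le i\le J).$$
Choose continuous functions $\varphi_i,\chi_i$ with values in $[0,1]$ as follows:

- $\varphi_i$ equals $1$ on $[0,\rho_i]$ and vanishes beyond $2\rho_i$;
- $\chi_i$ equals $1$ on $[\rho_i,3\rho_i]$ and vanishes outside $(\rho_i/2,4\rho_i)$.

Take $D$ large enough for Lemma 4.2 with these $2J$ functions, and for Lemma 4.1 with $\rho=\rho_J$. This $D$ depends only on $\varepsilon$. Carry out Remark 2.1, Lemma 2.3 and Lemma 4.1. All three succeed with probability at least $0.97$.

For a listed point $v$ with $\|v\|\ge\eta/2$, call $(v,i)$ *admissible* if the estimate from Lemma 4.2 is at least $1/2$ for $\varphi_i$ and at most $1/2$ for $\chi_i$. Put
$$I(v,i)=\{l:\|b_l-v\|\le\rho_i\}.$$
Since $\omega_l\ge1$ and $\eta<1/5$, an admissible pair has no center at a distance in $[\rho_i,3\rho_i]$ from $v$. The estimate for $\varphi_i$ is then within $\eta$ of $\sum_{l\in I(v,i)}\omega_l$. In particular $I(v,i)$ is not empty.

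Every large center belongs to some admissible pair. Indeed, take a listed $v$ within $\rho_J$ of it. Any center within $\eta/4$ of $v$ has inner product at least $\eta/4$ with $v/\|v\|$. By (2), there are at most $2/\eta^2<J$ such centers. The $J$ shells $\rho_i/2<\|b-v\|<4\rho_i$ are disjoint and lie within $\eta/4$ of $v$. One of them contains no center, and the corresponding pair is admissible.

Now go through the admissible pairs in order of nonincreasing radius. Keep $(v,i)$ unless $\|v-v'\|\le2\rho_{i'}$ for some pair $(v',i')$ already kept. The balls of the kept pairs are disjoint. If $(v,i)$ is discarded because of $(v',i')$, its centers lie within $3\rho_{i'}$ of $v'$, and so $I(v,i)\subseteq I(v',i')$.

The kept pairs thus give disjoint sets $I_1,\dots,I_m$ covering all large centers. Let $\nu_g$ be the corresponding point $v$ in the original coordinates, and let $\hat\pi_g$ be $w$ times the estimated mass. The remaining centers form $I_0$. They have $\|b_l\|<\eta$, and we put $\nu_0=\hat\mu$. All errors are at most $\eta$ in the coordinates of $Z$, which gives the stated bounds.

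For a balanced mixture $\omega_l=1$. Rounding the estimated masses then gives $|I_1|,\dots,|I_m|$ exactly, and hence $|I_0|$. Repeating each $\nu_g$ exactly $|I_g|$ times gives (9). ∎

## 5. Structure distinctness

### 5.1. Preservation under projection

Let $Y\in\{0,1\}^k$ be the indicator vector of the unobserved label. For a balanced mixture, the least squares affine predictor of $Y$ consists of the linear discriminant functions
$$f_l(x)=\tfrac1k\big(1+(\mu_l-\mu)^TT^{-1}(x-\mu)\big).$$
By (1), its risk is $\mathbb E\|Y-f(X)\|^2=(1-1/k)(1-\bar\lambda)$. No affine predictor has smaller risk, however many labels are available.

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$. For every balanced Gaussian mixture, one can compute from unlabeled data, in time polynomial in $d$ and $k$, a subspace $\hat S$ of dimension $k-1$, a number $\hat\lambda$ and affine functions $\hat f_1,\dots,\hat f_k$. With probability at least $0.9$ they satisfy:*

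*(a) $\bar\lambda(\hat S)\ge\bar\lambda-\varepsilon$ and $|\hat\lambda-\bar\lambda|\le\varepsilon$;*

*(b) $\operatorname{sss}(\hat S,S^*)\ge1-\varepsilon/\lambda_{k-1}$ if $\lambda_{k-1}>0$;*

*(c) after renumbering, $\mathbb E\|Y-\hat f(X)\|^2\le\mathbb E\|Y-f(X)\|^2+\varepsilon$. In particular, assigning $x$ to the largest $\hat f_l(x)$ errs with probability at most $2(1-\bar\lambda+\varepsilon)$.*

*Proof.* Run Theorem 4.3 with accuracy $\theta=\varepsilon/50$, using the same $\theta$ in Remark 2.1. Put
$$u_l=\hat T^{-1}\Big(\hat\mu_l-\frac1k\sum_i\hat\mu_i\Big),\qquad 
\hat\lambda=\frac{\sum_lu_l^T\hat Tu_l}{k(k-1)},\qquad 
\hat f_l(x)=\frac{1+u_l^T(x-\hat\mu)}{k}.$$
Since $\sum_lu_l=0$, there is a $(k-1)$-dimensional subspace $\hat S$ containing all $u_l$.

These formulas and the claims do not depend on the affine coordinates, so we take $\mu=0$ and $T=I$. By (1), (9) and Remark 2.1,
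$$\|u_l-\mu_l\|\le5\theta\sqrt k,\qquad\|u_l\|\le2\sqrt k .$$
If $P$ is the orthogonal projection on $\hat S$, then
$$\bar\lambda-\bar\lambda(\hat S)=\frac{\operatorname{tr}((I-P)B)}{k-1}=\frac{\sum_l\|(I-P)\mu_l\|^2}{k(k-1)}\le50\theta^2 .$$
Also $|u_l^T\hat Tu_l-\|\mu_l\|^2|\le19\theta k$, so $|\hat\lambda-\bar\lambda|\le38\theta$. This proves (a).

Let $P^*$ be the projection on $S^*$. Part (b) follows from $B\ge\lambda_{k-1}P^*$ and
$$1-\operatorname{sss}(\hat S,S^*)=\frac{\operatorname{tr}((I-P)P^*)}{k-1}.$$

The residual $Y-f(X)$ is orthogonal to all affine functions. The excess risk in (c) therefore equals
$$\frac1{k^2}\sum_l\big(\|u_l-\mu_l\|^2+\langle u_l,\hat\mu\rangle^2\big)\le29\theta^2 .$$
A wrong assignment forces $\|Y-\hat f(X)\|^2\ge1/2$, and Markov's inequality gives the last claim. ∎

### 5.2. Limits of accuracy

It remains to see whether $\varepsilon$ may decrease as $k$ grows. A *statistical query algorithm* sees the data only through expectations of functions with values in $[-1,1]$, each reported up to a given tolerance. We use two known facts.

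(i) For every $q$ there is a finite set of reals whose uniform distribution has the same first $q$ moments as $\mathcal N(0,1)$ [15].

(ii) Let a law on $\mathbb R$ match these $q$ moments, and let $m\ge(q\log m)^2$. Place this law along an unknown direction of $\mathbb R^m$, with independent standard normal coordinates in the complement. Distinguishing the result from $\mathcal N(0,I)$ requires $2^{m^{\Omega(1)}}$ queries or a query of tolerance at most $m^{-q/16}$. This is [26, Theorem 1.5], in the form quoted in [15].

**Proposition 5.2.** *Let $\varepsilon_k\to0$ and $C\ge1$. No statistical query algorithm with $(dk)^C$ queries of tolerance $(dk)^{-C}$ achieves (9) with $\varepsilon=\varepsilon_k$ for all balanced mixtures. The same holds for estimating $\bar\lambda$ within $\varepsilon_k$.*

*Proof.* We place many copies of one hard instance in orthogonal blocks. Fix $q>48C$, and let $x_1,\dots,x_\kappa$ be the set in (i). The uniform mixture of the laws $\mathcal N(x_j/\sqrt2,1/2)$ also matches $q$ moments. Let $k=\kappa h$ with $h$ large, and let $\mathcal P$ be either of the two distributions in (ii), with $m=k$.

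Form a vector with $h$ blocks of length $m$. One uniformly chosen block is drawn from $\mathcal P$, and the others independently from $\mathcal N(0,I/h)$. A query about this vector can be answered by one query about $\mathcal P$ of the same tolerance, and $dk\le k^3$.

In both cases the vector follows a balanced mixture of $k$ Gaussians, with $\mu=0$ and the same covariance $T=\tau I$, where $\tau\le2/h$. If $\mathcal P=\mathcal N(0,I)$, counted as $\kappa$ equal components, all centers are zero. Otherwise each block contributes a Fisher eigenvalue $1/(2h\tau)\ge1/4$. Then $\bar\lambda\ge1/(4\kappa)$, and some center has $\|\mu_l\|_*\ge\sqrt{k/(4\kappa)}$.

Once $\varepsilon_k<1/(8\kappa)$, either task distinguishes the two cases. It does so with at most $k^{3C}$ queries of tolerance at least $k^{-3C}$, contrary to (ii). ∎

A slightly weaker limit holds for all estimators. It follows by moment matching, in the manner of [10].

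**Remark 5.3.** For $k>\kappa\ge3$, achieving (9) with $\varepsilon=\kappa^{-5/2}/2$ and probability $0.9$ requires at least $\sqrt{\kappa!}/2$ observations, already for $d=1$. In particular, error $\sqrt k/(\log k)^3$ cannot be reached with polynomially many observations.

*Proof.* For $\psi\in\{0,\pi/\kappa\}$, take the $\kappa$ components $\mathcal N(\cos(\psi+2\pi j/\kappa),1)$ and $k-\kappa$ components $\mathcal N(0,1/k)$. The power sums of the centers of order below $\kappa$ do not depend on $\psi$. By the Hermite expansion and the Cauchy–Schwarz inequality, the total variation distance between the two mixtures is at most
$$\Big(\sum_{r\ge\kappa}1/r!\Big)^{1/2}\le\sqrt{2/\kappa!}.$$
Their common variance is at most $2\kappa/k$, and their largest centers differ by $1-\cos(\pi/\kappa)\ge2/\kappa^2$. In the norm $\|\cdot\|_*$ this exceeds $2\varepsilon\sqrt k$. An estimator satisfying (9) thus distinguishes the mixtures, so its sample size $n$ obeys $n\sqrt{2/\kappa!}\ge0.8$. ∎

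## 6. Conclusions

The goal set in [3] can be met, to any fixed accuracy, for every mixture in its model. Distinctness can be estimated and preserved in dimension $k-1$ without labels, in time polynomial in both $d$ and $k$. The centers themselves can be found to within any fixed fraction of $\sqrt k$. A vanishing fraction is out of reach for polynomial statistical query algorithms.

The method is not the radial weighting of [3], and it is not meant as a practical procedure. The exponent $C(\varepsilon)$ comes from a compactness argument, which gives no explicit bound on it. Its true growth remains open, as does the recovery of the covariance matrices at the same scale.
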